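# Can Local Aggregation Hurt? The Sandwich Behavior of Hierarchical SGD on Individual Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The known convergence bound for hierarchical SGD (H-SGD) with local period $I$ and global period $G$ lies between the bounds for local SGD with periods $I$ and $G$. We ask whether this "sandwich" also orders the algorithms themselves, on a given problem with a given grouping. For smooth convex losses under interpolation, we determine the time H-SGD needs to halve its error on every instance, up to absolute constants, and deduce that the sandwich holds up to constants. For quadratics we find exactly how much local aggregation can hurt. It never hurts if $G/I\le2$, and it can hurt for every larger ratio. It can shrink the spectral gap by a factor approaching $1.2984\ldots$ and by no more, for any number of levels. This protection depends on the hierarchy: if workers may change partners within a round, the worst loss is $\Theta(G^{1/3})$.

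## 1 Introduction

In distributed stochastic gradient descent (SGD), $n$ workers with losses $F_1,\dots,F_n$ solve
$$\min_{w\in\mathbb R^d} f(w):=\frac1n\sum_{j=1}^nF_j(w).$$
Local SGD averages their models once every $P$ iterations. H-SGD averages all models every $G$ iterations, and adds cheap averages inside fixed groups every $I$ iterations.

Wang et al. (2022) explained the value of these local aggregations through a sandwich behavior: their upper bound for H-SGD falls between the upper bounds for local SGD with $P=I$ and $P=G$. They saw the same order in training curves. An order among upper bounds, however, does not order the algorithms. A user who adds local servers to a running system would want to know the following.

*With the losses, the learning rate and the global period unchanged, can local aggregation slow convergence, and by how much?*

It can, even without noise and when all workers share a minimizer. Table 1 summarizes the answer.

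**Table 1: Comparisons with local SGD of period $G$.**

| Result | Losses | Extra averaging | Quantity compared | Worst loss factor |
|---|---|---|---|---|
| Wang et al. (2022) | non-convex | random groups | upper bounds | not addressed |
| Corollary 1 | convex, interpolating | any fixed groups | halving time | $O(1)$ |
| Theorems 2, 4 | quadratic | any hierarchy | spectral gap | $1.2984\ldots$, sharp |
| Theorem 3 | quadratic | any fixed groups | convergence exponent | $G/(2I)$, sharp |
| Theorem 5 | quadratic | changing partners | contraction gap | $\Theta(G^{1/3})$ |

**Main Contributions.**

- We give upper and lower bounds for H-SGD that match on every convex interpolating instance, with no assumption on gradient divergence.
- For quadratics, we find the optimal bound on the contraction factor of H-SGD in terms of that of local SGD.
- We extend both results to any number of levels.
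- We show that non-hierarchical averaging can cause a polynomial slowdown, and we find its exact exponent for quadratics.

## 2 Related Works

Analyses of hierarchical methods give guarantees over classes of problems (Castiglia et al. 2020; Wang et al. 2022; Fang et al. 2024). For local SGD such guarantees are now tight or nearly tight on several classes (Glasgow et al. 2022; Patel et al. 2026). Tightness there is witnessed by selected hard problems, so it does not compare two algorithms on every problem.

Two works are closest to Theorem 1. Qin et al. (2024) analyze local SGD under interpolation and count the disagreement removed by averaging as progress. We use this idea in Lemma 2. Anyszka et al. (2024) bound the linear rate of a single-level proximal method through the averaged Moreau envelope. Our envelope is nested, describes stochastic gradient steps, and also gives a lower bound on each instance. For quadratics, Charles and Konečný (2021) describe single-level local updates through their round matrices.

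Our question resembles that of Peres and Winkler (2013), who asked whether extra updates can delay the mixing of a Markov chain. Even et al. (2021) found a Braess paradox in gossip with communication delays. Our model has no delays.

We borrow several other ideas. Comparing an iterate with an earlier one is familiar from last-iterate analysis (Shamir and Zhang 2013). Rare workers with high curvature appear in the lower bounds of Patel et al. (2026). The scalar inequality behind $1.2984\ldots$ appears in the comparison of gradient flow with ridge regression by Ali et al. (2019). Turning a vector by many nearby projections is a classical device, used for example by Kopecká and Paszkiewicz (2017).

## 3 H-SGD Setup

The workers form groups $\mathcal V_1,\dots,\mathcal V_N$, and $m:=G/I\ge2$ is an integer. The symbol $\operatorname{avg}$ denotes an average weighted by numbers of workers. One iteration of worker $j$ is the random map $T_j(w)=w-\gamma\nabla F_j(w;\zeta)$. Powers denote composition with fresh samples. One global round of H-SGD, and one round of local SGD with period $P$, are
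$$T_H=\operatorname{avg}_i\big(\operatorname{avg}_{j\in\mathcal V_i}T_j^I\big)^m\qquad\text{and}\qquad \operatorname{avg}_jT_j^P .$$
All algorithms use the same learning rate $\gamma$. Proofs are in the appendix.

## 4 Convergence Analysis for Two-level H-SGD

### 4.1 Assumptions

Each result uses one of two assumptions.

**Assumption 1 (Convex interpolation).** Each sample loss $F_j(\cdot;\zeta)$ is convex, nonnegative and $L$-smooth, with mean $F_j$. The set $\mathcal W^*=\{f=0\}$ is neither empty nor all of $\mathbb R^d$, and $\gamma\le1/(2L)$.

**Assumption 2 (Quadratic losses).** Each $F_j$ is quadratic with Hessian $A_j$, where $0\preceq\gamma A_j\preceq\mathrm{Id}$. Stochastic gradients are unbiased. No common minimizer is required.

### 4.2 Convex Losses

Let $d(w)$ be the distance from $w$ to $\mathcal W^*$. The *halving time* of an algorithm is the least multiple $t$ of its global period such that
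$$\mathbb E\,d(\bar w^t)^2\le\tfrac12d(\bar w^0)^2\quad\text{for every initial model }\bar w^0 .$$
We write $\tau_H$ for H-SGD and $\tau_P$ for local SGD. Define
$$\Phi_H(w)=\min_{(p_i),(q_j)}\operatorname{avg}_i\Big[\|w-p_i\|^2+\operatorname{avg}_{j\in\mathcal V_i}\big(m\|p_i-q_j\|^2+\gamma GF_j(q_j)\big)\Big],$$
$$\Phi_P(w)=\min_{(q_j)}\operatorname{avg}_j\big[\|w-q_j\|^2+\gamma PF_j(q_j)\big].$$
Let $\mu_H=\inf_{w\notin\mathcal W^*}\Phi_H(w)/d(w)^2$, and define $\mu_P$ likewise.

**Technical Challenge.** The product $\gamma LG$ may be arbitrarily large, so workers can travel far apart and drift cannot be treated as a small error. A group's update also need not be a gradient step on any function. We instead identify two inequalities that survive both repetition and averaging of a random map. They give the two sides of the following theorem.

**Theorem 1.** *Under Assumption 1, for every grouping,*
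$$c\,\frac G{\mu_H}\le\tau_H\le C\,\frac G{\mu_H},\qquad c\,\frac P{\mu_P}\le\tau_P\le C\,\frac P{\mu_P},$$
*where $c,C>0$ are absolute constants and $1/0=\infty$.*

**Corollary 1 (Sandwich on every instance).** *Under Assumption 1, $c'\tau_I\le\tau_H\le C'\tau_G$ with absolute constants $c',C'>0$.*

**Remark 1.** The function $\Phi_H$ is the energy of a tree of springs, in which a link is stiffer when it is used more often. It measures the benefit of any particular grouping. For example, take $K$ groups of $K$ workers. Let $K$ workers have $\gamma F_j(w)=w^2/4$, and let the rest have zero loss. Placing one informative worker in each group gives $\tau_H\asymp\max\{G,IK\}$. Placing them all together gives $\tau_H\asymp GK\asymp\tau_G$.

**Remark 2.** Without a common minimizer, the final errors obey no sandwich. Take $0<\gamma<1$ and the two groups $\{\frac12(w-1)^2,\frac12w^2\}$ and $\{\frac12(w+1)^2,0\}$, with exact gradients. By symmetry, local SGD converges to the optimum $0$ for every period. With $\beta=(1-\gamma)^I$, H-SGD is an affine contraction satisfying
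$$T_H(0)=\tfrac12\Big[\big(\tfrac{1+\beta}2\big)^m-\tfrac{1+\beta^m}2\Big]<0 ,$$
so its limit is not optimal.

### 4.3 Exact Bounds for Quadratic Losses

Under Assumption 2, put $Q_j=\mathrm{Id}-\gamma A_j$. The mean global model follows an affine recursion whose linear part is symmetric and positive semidefinite. The exact contraction factors over $G$ iterations are
$$\rho_I=\|\operatorname{avg}_jQ_j^I\|^m,\qquad \rho_H=\big\|\operatorname{avg}_i(\operatorname{avg}_{j\in\mathcal V_i}Q_j^I)^m\big\|,\qquad \rho_G=\|\operatorname{avg}_jQ_j^G\|.$$
An exact sandwich would read $\rho_I\le\rho_H\le\rho_G$. For commuting Hessians this follows from Jensen's inequality.

For $0<s\le1$, let
$$g_s(x)=\frac{e^{s-1}}{s-\ln x}\quad(0<x\le1),\qquad g_s(0)=0 .$$
Let $\hat g_s$ be its least concave majorant on $[0,1]$, and define
$$\Lambda(r)=\inf_{0<s\le1}\hat g_s(r),\qquad \kappa=\max_{t>0}\,(1-e^{-t})(1+1/t)=1.2984\ldots$$

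**Theorem 2.** *Under Assumption 2, every grouping satisfies*
$$\rho_I\le\rho_H\le\Lambda(\rho_G)\le1-\frac{1-\rho_G}\kappa. \tag{1}$$
*The function $\Lambda$ is optimal: for all $r\in(0,1)$, $\delta>0$ and $I$, some $G$ and some instance with equal groups have $\rho_G\le r+\delta$ and $\rho_H\ge\Lambda(r)-\delta$. Moreover,*
$$1-\Lambda(r)\sim\frac{1-r}\kappa\quad(r\to1),\qquad \Lambda(r)\sim\frac1{e\ln(1/r)}\quad(r\to0). \tag{2}$$
*In particular, $\kappa$ is optimal.*

**Remark 3.** In the extremal instances, each group contains one worker of very high curvature. Under local SGD this worker has little weight. Under H-SGD it confines its whole group to a line, along which the other workers make less progress than they would alone.

For $0<\rho_G<1$, the ratio $R=\ln\rho_G/\ln\rho_H$ compares the numbers of rounds that H-SGD and local SGD need to reach very high accuracy.

**Theorem 3.** *Under Assumption 2:*

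*(a) We have $\rho_H\le\rho_G^{2I/G}$. For all $I$ and $m\ge2$, the supremum of $R$ is exactly $m/2$. Hence the exact sandwich holds on all instances if and only if $G/I\le2$.*

*(b) Over all periods and all instances with at most $N$ equal groups, the supremum of $R$ is $\Theta(\ln N/\ln\ln N)$ as $N\to\infty$.*

**Remark 4.** Large values of $R$ occur only when one round of local SGD already contracts strongly. As $\rho_G\to1$, (1) gives $R\le\kappa+o(1)$.

## 5 H-SGD with More Than Two Levels

Consider a tree of depth $M\ge2$ whose leaves are the workers. Servers at depth $\ell-1$ average every $P_\ell$ iterations. The periods satisfy $G=P_1>\dots>P_M=I$, and each divides the previous one. Put $P_{M+1}=1$. For a server $o$ at depth $\ell-1$, with children $c$ and $b=P_\ell/P_{\ell+1}$, define
$$T_o=\operatorname{avg}_cT_c^b,\qquad Q_o=\operatorname{avg}_cQ_c^b,\qquad \Phi_o(w)=\operatorname{avg}_c\min_p\{b\,\Phi_c(p)+\|w-p\|^2\}. \tag{3}$$
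At a leaf, $\Phi_j=\gamma F_j$. The root defines $T_H$, $Q_H$, $\Phi_H$ and $\rho_H=\|Q_H\|$. For $M=2$ these agree with Section 4.

**Theorem 4.** *For every $M$, Theorem 1 and Corollary 1 hold with constants depending only on $M$. The inequalities (1) and $\rho_H\le\rho_G^{2I/G}$ hold unchanged.*

**Remark 5.** The factor $\kappa$ is paid only once. No number of intermediate levels can do more damage to the spectral gap than the worst single one.

## 6 Averaging Without a Hierarchy

Now let the workers mix their models by an arbitrary doubly stochastic matrix after each of the first $G-1$ iterations of a round. They still average globally after iteration $G$. Let $Q_W$ be the linear part of this round, and let $\rho_W=\|Q_W\|$.

**Theorem 5.** *(a) Under Assumption 2, every such schedule satisfies*
$$1-\rho_W\ge\frac{1-\rho_G}{12\,G^{1/3}}.$$
*(b) For every $G\ge27$, there is a noiseless instance in $\mathbb R^2$ satisfying both assumptions, and a schedule that averages only disjoint pairs within a round, such that*
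$$\rho_G\le0.85\qquad\text{and}\qquad\|Q_W^r\|\ge1-CrG^{-1/3}\quad\text{for all }r\ge1,$$
*where $C$ is an absolute constant.*

**Remark 6.** In (b), local SGD halves its error in three rounds. The same system with additional averaging needs $\Theta(G^{1/3})$ rounds.

## 7 Conclusion

The sandwich behavior holds on each convex interpolating problem up to constants, but it is not exact. For quadratics we have determined the worst effect of extra averaging on the contraction gap. It is a factor $1.2984\ldots$ in any hierarchy and $\Theta(G^{1/3})$ without one. The constants in our convex bounds are large and grow with depth. Whether they can be made independent of depth remains open, as does the non-convex case.

## References

- Ali, A.; Kolter, J. Z.; Tibshirani, R. J. 2019. A continuous-time view of early stopping for least squares regression. AISTATS.
- Anyszka, W.; Gruntkowska, K.; Tyurin, A.; Richtárik, P. 2024. Tighter performance theory of FedExProx. arXiv:2410.15368.
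- Bhatia, R. 1997. *Matrix Analysis*. Springer.
- Castiglia, T.; Das, A.; Patterson, S. 2020. Multi-level local SGD for heterogeneous hierarchical networks. arXiv:2007.13819.
- Charles, Z.; Konečný, J. 2021. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS.
- Even, M.; Hendrikx, H.; Massoulié, L. 2021. Asynchronous speedup in decentralized optimization. arXiv:2106.03585.
- Fang, W.; et al. 2024. Hierarchical federated learning with multi-timescale gradient correction. arXiv:2409.18448.
- Glasgow, M.; Yuan, H.; Ma, T. 2022. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS.
- Kopecká, E.; Paszkiewicz, A. 2017. Strange products of projections. *Israel J. Math.* 219.
- Patel, K. K.; et al. 2026. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
- Peres, Y.; Winkler, P. 2013. Can extra updates delay mixing? *Comm. Math. Phys.* 323.
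- Qin, T.; Etesami, S. R.; Uribe, C. A. 2024. Faster convergence of local SGD for over-parameterized models. TMLR; arXiv:2201.12719.
- Shamir, O.; Zhang, T. 2013. Stochastic gradient descent for non-smooth optimization. ICML.
- Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* 8.
- Wang, J.; Wang, S.; Chen, R.-R.; Ji, M. 2022. Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD. AAAI; arXiv:2010.12998.

# Appendix

Appendices A and B use the general recursion (3), so they also prove Theorem 4. Local SGD is the tree of depth one.

## A Proofs for the Convex Case

All potentials in (3) are convex and nonnegative, and they vanish on $\mathcal W^*$. Their square roots are 1-Lipschitz. At a leaf this follows from $\|\nabla F_j\|^2\le2LF_j$. Each envelope in (3) has a square root that is an infimum of 1-Lipschitz functions, and taking a root mean square preserves the property. Therefore
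$$\Phi(x)\le2\Phi(y)+2\|x-y\|^2. \tag{4}$$

For a random map $T$ and $w^*\in\mathcal W^*$, put $D(w)=\|w-w^*\|^2-\mathbb E\|Tw-w^*\|^2$. For $a\ge4$, call $(T,\Phi)$ *$a$-regular* if, for all $w^*$, $w$ and $u$,
$$\mathbb E\,\Phi(Tw)\le aD(w), \tag{A}$$
$$\mathbb E\|Tw-u\|^2\le\|w-u\|^2+a\big(\Phi(u)+\Phi(w)+D(w)\big). \tag{B}$$
Note that (A) implies $D\ge0$.

A leaf is 4-regular. Indeed, $\mathbb E\|T_jw-w\|^2\le2\gamma^2LF_j(w)\le\Phi_j(w)$, so convexity gives
$$\mathbb E\|T_jw-u\|^2\le\|w-u\|^2+2\Phi_j(u)-\Phi_j(w).$$
Taking $u=w^*$ gives $D\ge\Phi_j$, and (B) follows. By (4), $\mathbb E\,\Phi_j(T_jw)\le4\Phi_j(w)$, which gives (A).

### A.1 Repetition and Averaging

**Lemma 1.** *If $(T,\Phi)$ is $a$-regular and $b\ge1$, then $(T^b,\Phi')$ is $7a^2$-regular, where $\Phi'(w)=\min_p\{b\Phi(p)+\|w-p\|^2\}$.*

*Proof.* Let $w_k=T^kw$ along one trajectory. The quantity $D$ for $T^b$ is $D'=\sum_{k<b}\mathbb ED(w_k)$. By (A),
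$$\sum_{k=1}^b\mathbb E\,\Phi(w_k)\le aD'. \tag{5}$$
Choose $k\in\{1,\dots,b\}$ with $b\,\mathbb E\Phi(w_k)\le aD'$. Condition on $w_k$ and apply (B) with $u=w_k$ to the remaining steps. With (5), this gives $\mathbb E\|w_b-w_k\|^2\le a(2a+1)D'$. Hence
$$\mathbb E\,\Phi'(w_b)\le b\,\mathbb E\Phi(w_k)+\mathbb E\|w_b-w_k\|^2\le3a^2D',$$
which proves (A).

Put $Z=\Phi'(w)+D'$. By (4), $\Phi(w)\le2\Phi'(w)$. Summing (B) over all steps and using (5) gives, for every $p$,
$$\mathbb E\|w_b-p\|^2\le\|w-p\|^2+ab\,\Phi(p)+2a^2Z. \tag{6}$$
First let $p$ attain $\Phi'(w)$. Then
$$\mathbb E\|w_b-w\|^2\le4\|w-p\|^2+2ab\,\Phi(p)+4a^2Z\le5a^2Z .$$
Next let $p$ attain $\Phi'(u)$. We have
$$\|w_b-u\|^2-\|w-u\|^2=\|w_b-p\|^2-\|w-p\|^2+2\langle w_b-w,\,p-u\rangle .$$
By (6) and the preceding bound, the expectation of this is at most
$$ab\,\Phi(p)+2a^2Z+5a^2Z+\|p-u\|^2\le a\Phi'(u)+7a^2Z,$$
which proves (B). ∎

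**Lemma 2.** *If each $(T_c,\Phi_c)$ is $a$-regular, then $(\bar T,\bar\Phi)=(\operatorname{avg}T_c,\operatorname{avg}\Phi_c)$ is $2a$-regular.*

*Proof.* The variance identity gives $\bar D=\operatorname{avg}D_c+V$, where $V=\mathbb E\operatorname{avg}\|T_cw-\bar Tw\|^2$. Thus (B) follows from Jensen's inequality. By (4),
$$\mathbb E\,\bar\Phi(\bar Tw)\le2\operatorname{avg}\mathbb E\,\Phi_c(T_cw)+2V\le2a\bar D,$$
which is (A). ∎

### A.2 Proof of Theorem 1

By the lemmas, the root pair $(T,\Phi)$ is $a$-regular, with $a$ depending only on the depth. Write $\mu=\inf\Phi/d^2$, and note that $\mu\le1$.

**Upper bound.** Let $w^*$ be the projection of $w$ onto $\mathcal W^*$. By (A),
$$\mu\,\mathbb Ed(Tw)^2\le a\big(d(w)^2-\mathbb Ed(Tw)^2\big).$$
Each round therefore divides $\mathbb Ed^2$ by at least $1+\mu/a$. So $\lceil a/\mu\rceil\le2a/\mu$ rounds suffice.

**Lower bound.** Suppose that $k$ rounds halve the error from every start. By Lemma 1, $T^k$ is $a'$-regular for $a'=7a^2$, with a potential at most $k\Phi$.

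Fix $u\notin\mathcal W^*$ and translate so that its projection is $w^*=0$. Put $w=u/(1+2a')$ and $X=w-T^kw$. The convex set $\mathcal W^*$ lies in the half-space $\langle\cdot,w\rangle\le0$. Thus
$$\mathbb E\langle T^kw,w\rangle\le\|w\|\,\mathbb Ed(T^kw)\le\|w\|^2/\sqrt2,$$
so $\mathbb E\langle X,w\rangle\ge\|w\|^2/4$.

Now apply (B) to $T^k$. Here $u-w=2a'w$ and $D(w)\le2\mathbb E\langle X,w\rangle$, while $\Phi(w)\le\Phi(u)$ by convexity. We obtain
$$4a'\,\mathbb E\langle X,w\rangle\le a'\big(2k\Phi(u)+2\,\mathbb E\langle X,w\rangle\big).$$
Therefore
$$k\Phi(u)\ge\frac{\|w\|^2}4=\frac{d(u)^2}{4(1+2a')^2}.$$
Taking the infimum over $u$ gives $k\mu\ge1/(4(1+2a')^2)$. ∎

### A.3 Proof of Corollary 1

Unfolding (3) expresses $\Phi_H(w)$ as a minimum over one point for each non-root vertex. The objective is the average over leaves $j$ of
$$\sum_{\ell=1}^M\frac G{P_\ell}\|p_{\ell-1}-p_\ell\|^2+\gamma GF_j(p_M),$$
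where $p_0=w,p_1,\dots,p_M$ are the points on the path to $j$.

Since $\sum_\ell P_\ell/G\le2$, the first sum is at least $\frac12\|w-p_M\|^2$ by Cauchy–Schwarz. Hence $\Phi_H\ge\frac12\Phi_G$. Setting all server points equal to $w$ gives $\Phi_H\le(G/I)\Phi_I$. Thus
$$I/\mu_I\le G/\mu_H\le2G/\mu_G,$$
and Theorem 1 applies. ∎

## B Proofs for the Quadratic Case

### B.1 Proof of (1)

**The left inequality.** For a unit vector $v$ and $Q\succeq0$, we have $\langle v,Q^bv\rangle\ge\langle v,Qv\rangle^b$. Applying this and Jensen's inequality at each level gives
$$\langle v,Q_Hv\rangle\ge\langle v,\operatorname{avg}_jQ_j^I\,v\rangle^{G/I}.$$
Hence $\rho_H\ge\rho_I$.

**The middle inequality.** Powers above two are not operator convex, so we replace them by
$$h_P(x)=\frac x{P-(P-1)x}\qquad\text{on }J_P=\Big[0,\frac P{P-1}\Big),$$
with $J_1=[0,\infty)$. On positive definite matrices, inversion reverses the order and is operator convex (Bhatia 1997, Chapter V). So $h_P$ is operator monotone and operator convex on $J_P$.

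The identity $1/h_P(x)-1=P(1/x-1)$ shows that $h_P$ maps $J_{bP}$ into $J_b$, and that $h_b\circ h_P=h_{bP}$. Bernoulli's inequality gives $x^P\le h_P(x)$ on $J_P$.

Fix $s\in(0,1]$ and put $\theta=e^{(1-s)/G}$, which lies in $J_G$. We claim that every vertex $o$ whose map lasts $P$ iterations satisfies
$$\theta^PQ_o\preceq\operatorname{avg}_{j\text{ below }o}h_P(\theta Q_j).$$
At a leaf this is an equality. Suppose it holds for a child $c$ that lasts $P$ iterations and is repeated $b$ times. Since $\theta\in J_G\subseteq J_{bP}$, both sides have spectrum in $J_b$. Therefore
$$(\theta^PQ_c)^b\preceq h_b(\theta^PQ_c)\preceq h_b\big(\operatorname{avg}_jh_P(\theta Q_j)\big)\preceq\operatorname{avg}_jh_{bP}(\theta Q_j).$$
Averaging over children proves the claim.

For $0<x\le1$,
$$\frac1{h_G(\theta x)}=1+G\Big(\frac1{\theta x}-1\Big)\ge1-G\ln(\theta x)=s-\ln x^G .$$
At the root we therefore get $Q_H\preceq\operatorname{avg}_jg_s(Q_j^G)$. The function $\hat g_s$ is concave and nondecreasing. Jensen's inequality for spectral measures gives, for every unit $v$,
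$$\langle v,Q_Hv\rangle\le\hat g_s\big(\langle v,\operatorname{avg}_jQ_j^G\,v\rangle\big)\le\hat g_s(\rho_G).$$
Now take the infimum over $s$.

**The right inequality.** For $x=e^{-t}$, we have $1-g_1(x)=t/(1+t)\ge(1-x)/\kappa$. So the affine function $1-(1-x)/\kappa$ majorizes $g_1$, and hence $\hat g_1$ and $\Lambda$. ∎

### B.2 Optimality of $\Lambda$

The next lemma turns a slow direction of one group into a slow system.

**Lemma 3.** *Given one group and a unit vector $v$, put $U=\operatorname{avg}Q_j^G$ and $V=(\operatorname{avg}Q_j^I)^m$. For each $k\ge1$, there is an instance with $2k$ groups of the same size for which*
$$\rho_G\le\max\{\langle v,Uv\rangle,1/k\},\qquad\rho_H\ge\langle v,Vv\rangle .$$

*Proof.* Work in $\mathbb Rv\oplus E_1\oplus\dots\oplus E_k$, where each $E_i$ is a copy of $v^\perp$. Let the isometry $S_{i,\pm}$ fix $v$ and map $v^\perp$ onto $E_i$ with sign $\pm$. Give group $(i,\pm)$ the matrices $S_{i,\pm}Q_jS_{i,\pm}^\top$. They lie between $0$ and $\mathrm{Id}$, so they define admissible losses.

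In $\operatorname{avg}S_{i,\pm}US_{i,\pm}^\top$, the signs cancel the off-diagonal blocks. The block on $v$ is $\langle v,Uv\rangle$, and each other block has norm at most $1/k$. The quadratic form of $Q_H$ at $v$ is $\langle v,Vv\rangle$. ∎

**Choosing the spectrum.** The value $\hat g_s(r)$ is the maximum of $\int g_s\,d\omega$ over probability measures $\omega$ on $[0,1]$ with mean $r$. This set of measures is convex and weakly compact. The integral is continuous and affine in $\omega$, and continuous and convex in $s$. Sion's (1958) minimax theorem therefore gives one such $\omega$ with $\int g_s\,d\omega\ge\Lambda(r)$ for all $s\in(0,1]$.

Each $g_s$ is increasing, so moving mass upward preserves these inequalities. We may thus assume that $\omega$ has finite support in $(0,1]$, has an atom at $1$, and has mean at most $r+\delta/2$.

Let $A$ be diagonal with entries $-\ln x$ over the atoms $x$, and let $v_x=\sqrt{\omega(\{x\})}$. Then
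$$\langle v,e^{-A}v\rangle\le r+\delta/2,\qquad \psi(s):=e^{s-1}\langle v,(s+A)^{-1}v\rangle\ge\Lambda(r).$$

**Choosing the line.** With $y=(s+A)^{-1}v$, we have $\psi'(s)=e^{s-1}(\langle v,y\rangle-\|y\|^2)$. Thus $\psi'(1)\ge0$, while $\psi(s)\to\infty$ as $s\to0$. So some $s\in(0,1]$ has $\psi'(s)=0$, that is, $\langle v,y\rangle=\|y\|^2$.

For this $s$, put $z=y/\|y\|$. Then $\langle v,z\rangle^2=\langle v,y\rangle$ and $\langle z,Az\rangle=1-s$. Hence
$$\langle v,z\rangle^2e^{-\langle z,Az\rangle}=\psi(s)\ge\Lambda(r). \tag{7}$$

**Building the group.** Take $K-1$ workers with $\gamma A_j=A/G$, and one worker with $\gamma A_j=K\beta(\mathrm{Id}-zz^\top)/G$. These are admissible for large $G$. As $G\to\infty$ with $I$ fixed,
$$\limsup\langle v,Uv\rangle\le r+\frac\delta2+\frac1K,\qquad V\to\exp\Big(-\big(1-\tfrac1K\big)A-\beta(\mathrm{Id}-zz^\top)\Big).$$
As $\beta\to\infty$, the lowest eigenpair of $(1-\frac1K)A+\beta(\mathrm{Id}-zz^\top)$ tends to $\big((1-\frac1K)\langle z,Az\rangle,\,z\big)$, and the other eigenvalues diverge. The limit of $\langle v,Vv\rangle$ is therefore at least the left side of (7).

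Choose $K>2/\delta$, then $\beta$ large, then $G$ large. Lemma 3 with $k\ge1/r$ gives the required instance. ∎

### B.3 Proof of (2)

**The limit $r\to1$.** Let $t$ attain $\kappa$, and put $q=(1-r)/(1-e^{-t})$. The measure with mass $q$ at $e^{-t}$ and mass $1-q$ at $1$ has mean $r$. Hence
$$\hat g_s(r)\ge\frac{e^{s-1}}s\Big(1-\frac{qt}{s+t}\Big).$$
The factor $e^{s-1}/s$ decreases strictly to $1$ on $(0,1]$. Fix $\eta\in(0,1)$. For $s\le1-\eta$, the bound is at least $1$ once $q$ is small. For $s\ge1-\eta$, it is at least $1-qt/(1-\eta+t)$. Since $qt/(1+t)=(1-r)/\kappa$, letting $\eta\to0$ matches (1).

**The limit $r\to0$.** Put $t=\ln(1/r)$. For all $s$, we have $\hat g_s(r)\ge g_s(r)\ge1/(e(1+t))$.

For the other direction, take $s=1/t$ and $x_0=rt^3$. The affine function $g_s(x_0)+g_s(1)\,x/x_0$ majorizes $g_s$, so
$$\Lambda(r)\le e^{1/t-1}\Big(\frac1{t-3\ln t}+\frac1{t^2}\Big)\sim\frac1{et}.$$
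This completes the proof of Theorem 2. ∎

### B.4 Proof of Theorem 3

**Upper bounds.** Put $B_j=Q_j^I$. For a lowest-level group, let $\bar B_i$ be the average of its matrices $B_j$. This group is repeated $b\ge2$ times, and
$$\bar B_i^b\preceq\bar B_i^2\preceq\operatorname{avg}_{j\in\mathcal V_i}B_j^2 .$$
At any higher levels, use $Q^b\preceq Q$. Thus $Q_H\preceq\operatorname{avg}_jB_j^2$. For unit $v$, Jensen's inequality gives
$$\langle v,\operatorname{avg}B_j^2\,v\rangle\le\langle v,\operatorname{avg}B_j^m\,v\rangle^{2/m}.$$
Hence $\rho_H\le\rho_G^{2/m}$, and $R\le m/2$.

With two levels and at most $N$ equal groups,
$$\rho_H\le\max_i\|\bar B_i\|^m\le\max_i\|\operatorname{avg}_{j\in\mathcal V_i}B_j^m\|\le N\rho_G .$$
Put $t=\ln(1/\rho_G)$. If $t\ge2\ln N$, this gives $R\le2$. For every $t$, (1) and (2) give $\ln(1/\rho_H)\ge c\ln(1+t)$ with an absolute $c>0$. So $R=O(\ln N/\ln\ln N)$ when $t\le2\ln N$.

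**Lower bounds.** Let $v,v'$ be an orthonormal basis of $\mathbb R^2$, and let $\delta\in(0,1)$. Take a group of $m$ workers with $Q_j=B_j^{1/I}$, where
$$B_1=\tfrac\delta2(v+v')(v+v')^\top,\qquad B_2=\dots=B_m=v'v'^\top .$$
Then $\langle v,Uv\rangle=\delta^m/(2m)$.

The average $\bar B$ has nonnegative entries. Its off-diagonal entry is $\delta/(2m)$, and its $v'v'$ entry is at least $1-1/m$. Keeping one term in the expansion of $\bar B^m$ gives
$$\langle v,Vv\rangle\ge\Big(\frac\delta{2m}\Big)^2\Big(1-\frac1m\Big)^{m-2}\ge\frac{\delta^2}{11m^2}.$$
Lemma 3 with $k=\lceil\delta^{-m}\rceil$ yields $\rho_G\le\delta^m$ and
$$R\ge\frac{m\ln(1/\delta)}{2\ln(1/\delta)+\ln(11m^2)}.$$
Letting $\delta\to0$ proves (a). Taking $\delta=1/2$ uses $2^{m+1}$ groups and gives $R=\Omega(m/\ln m)$, which proves (b). ∎

## C Proof of Theorem 5

### C.1 The Bound for All Schedules

We may drop the noise and the linear terms of the losses. Stack the worker models as $z^t$, with the inner product averaged over workers, and let $\mathbf A=\operatorname{diag}(\gamma A_j)$. Start from $z^0=(w,\dots,w)$, where $\|w\|=1$ and $\|Q_Ww\|=\rho_W$. Put $D=1-\rho_W^2$ and $a_t=\langle z^t,\mathbf Az^t\rangle$.

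Mixing does not increase norms, and $\mathbf A^2\preceq\mathbf A$. So $\|z^t\|^2-\|z^{t+1}\|^2\ge a_t$, and $\sum_{t<G}a_t\le D$. Mixing also preserves the mean, so
$$\langle z^0,z^t-z^{t+1}\rangle=\langle z^0,\mathbf Az^t\rangle\le\sqrt{a_0a_t}.$$
Summing and using Cauchy–Schwarz gives
$$\|z^t-z^0\|^2\le2\langle z^0,z^0-z^t\rangle\le2\sqrt t\,D .$$

Choose $t<\lceil G^{2/3}\rceil$ with $a_t\le DG^{-2/3}$. The positive semidefinite matrix $Y=\mathrm{Id}-(\mathrm{Id}-\mathbf A)^G$ satisfies $Y\preceq\mathrm{Id}$ and $Y\preceq G\mathbf A$. Therefore
$$1-\rho_G\le\langle z^0,Yz^0\rangle\le2Ga_t+2\|z^t-z^0\|^2\le6G^{1/3}D\le12G^{1/3}(1-\rho_W).\qquad∎$$

### C.2 A Matching Schedule

A few workers will turn the models of all the others into directions where their losses vanish. They turn these models back just before the global average.

**The instance.** Let $k=\lfloor G^{1/3}\rfloor\ge3$ and $\alpha=\pi/(4k)$. Put $\xi_i=(\cos i\alpha,\sin i\alpha)$, and let $\nu_i$ be a unit normal to $\xi_i$. All losses have the form $\frac12\langle w,A_jw\rangle$. The first team consists of:

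- $k^2$ *passengers*, each with $\gamma A_j=\nu_k\nu_k^\top/G$;
- *guides* $i=0,\dots,k$, where guide $i$ has $\gamma A_i=\frac12\nu_i\nu_i^\top$.

The second team is its reflection in the horizontal axis, and it follows the same schedule. Both assumptions hold with $L=1/(2\gamma)$.

We have $n\le4k^2$, and the normals of the two teams' passengers are orthogonal. So
$$\mathrm{Id}-\operatorname{avg}Q_j^G\succeq\tfrac14(1-e^{-1})\,\mathrm{Id},$$
which gives $\rho_G\le0.85$.

**A reference path.** Let $y_0=\xi_0$ and $y_i=(\mathrm{Id}+\frac12\nu_i\nu_i^\top)^{-1}y_{i-1}$. With $Q_i$ the matrix of guide $i$, this means
$$y_i=\tfrac12(y_{i-1}+Q_iy_i). \tag{8}$$
Write $y_i=p_i\xi_i+q_i\nu_i$, and note that $\|y_i\|\le1$. We have $|q_i|\le\frac23(|q_{i-1}|+\alpha)$, so $|q_i|\le2\alpha$ by induction. Also,
$$p_i\ge p_{i-1}\cos\alpha-|q_{i-1}|\sin\alpha\ge p_{i-1}-3\alpha^2 .$$
Hence $\|y_k-\xi_k\|\le2\alpha+3k\alpha^2=O(1/k)$.

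**The outward trip.** For $1\le j\le k^2$ and $1\le i\le k$, average passenger $j$ with guide $i$ after iteration $j+i-1$. The pairs in each iteration are disjoint. The trip lasts $k^2+k-1\le2k^2$ iterations, and each guide is busy for $k^2$ consecutive iterations.

Start all workers at $\xi_0$. All models then stay in the unit ball. Give a busy guide $i$ the reference point $y_i$. Give a passenger the reference point $y_i$ when it has met exactly $i$ guides. Let $\mathcal E$ be the total distance of the passengers and busy guides from their reference points. It can change in the following ways:

- A guide that becomes busy adds at most $2$, and one that finishes cannot increase it.
- A passenger's gradient step adds at most $1/G$.
- A guide's gradient step followed by its pair average adds nothing. By (8) and $\|Q_i\|\le1$, each new error is at most half the sum of the two old errors.

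At the end of the trip,
$$\mathcal E\le2k+2k^4/G\le4k .$$
The mean distance of the passengers from $\xi_k$ is thus $O(1/k)$.

**Waiting and returning.** The workers now run without mixing until the last $k^2+k-1$ iterations of the round. The two trips fit because $2(k^2+k-1)\le k^3\le G$. A passenger's gradient step is a contraction that fixes $\xi_k$, so waiting does not increase its distance from $\xi_k$.

Repeat the trip with guides $k-1,\dots,0$ and a reference path that starts at $\xi_k$. Now $\mathcal E$ starts at $O(k)$, and it again grows by at most $4k$. Any pair average after iteration $G$ is absorbed by the global average.

The passengers of both teams end at mean distance $O(1/k)$ from $\xi_0$, and the guides have total weight $O(1/k)$. Therefore $\|Q_W\xi_0-\xi_0\|=O(1/k)$. Since $\|Q_W\|\le1$, it follows that
$$\|Q_W^r\xi_0-\xi_0\|\le CrG^{-1/3}\qquad\text{for every }r\ge1,$$
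which proves (b). ∎
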